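# The Price of Calibrating Group p-values under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-filter controls the false discovery rate (FDR) over groups of hypotheses when the base $p$-values are positively dependent (PRDS) and each group is summarized by its Simes $p$-value. This summary can be conservative, so it is natural to use instead a group statistic calibrated by its exact null distribution. We study what this costs at nominal level $\alpha$, for uniform null $p$-values, groups of size at most $d$, and an unrestricted number of groups. (a) Under PRDS, the worst-case FDR with calibrated Simes or minimum $p$-values is exactly $\min\{d\alpha,1\}$. (b) No symmetric monotone rule that increases strictly along the diagonal does better, and for the rules of Fisher and Stouffer the worst case is $1$, even for pairs. (c) For one-sided Gaussian tests with nonnegative correlations, the calibrated minimum has FDR at most $\alpha(1+\log d)$. This is asymptotically sharp when $d\to\infty$ and $\alpha\log d\to0$. (d) In the same Gaussian model, the worst-case FDR with calibrated Simes $p$-values tends to $1$ as $d\to\infty$. We also show that the Simes $p$-values of large disjoint groups of a PRDS vector can approximate any copula.

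## 1. Introduction

Hypotheses are often tested in groups, such as the variants in a gene or the voxels in a brain region. A common analysis reduces each group to one $p$-value and applies the Benjamini–Hochberg (BH) procedure [4] to the results. The p-filter of Barber and Ramdas [1], extended by Ramdas, Barber, Wainwright and Jordan [21], does this for several groupings at once. It has two guarantees under dependence [21, Theorem 3.1(b,c)]. If the base $p$-values are positively dependent, Simes $p$-values can be used with no correction. Any valid group $p$-values can be used after reshaping the thresholds, as one would under arbitrary dependence.

This leaves open whether the first guarantee extends to other group $p$-values. The Simes $p$-value ignores the dependence within its group. When that dependence is known, one can convert a group statistic into an exactly uniform $p$-value. This is the aim of resampling the minimum $p$-value [24], which is routine in gene-level analyses [20], and of Brown's correction to Fisher's method [8]. Calibration is a monotone transformation, and it makes each group test exact. One might therefore expect it to preserve FDR control under positive dependence.

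We show that it does not, and we find the size of the loss. The worst-case inflation factor is the group size under PRDS, even for the best symmetric rule. For the minimum of nonnegatively correlated one-sided Gaussian $p$-values, it is asymptotically the logarithm of the group size.

**Organization.** Section 2 gives an example and lists our contributions. Section 3 defines the setting and states the results. Section 4 presents three lemmas, from which Section 5 deduces the main theorem. The lemmas are proved in Section 6 and the propositions in Section 7. We credit the closest work where it arises, and discuss the rest in Section 8.

## 2. A small example, and our contributions

The Simes $p$-value [22] of $x\in[0,1]^d$, with ordered entries $x_{(1)}\le\dots\le x_{(d)}$, is
$$\mathrm{Simes}(x)=\min_k \frac{d\,x_{(k)}}{k}.$$

Consider two laws for a pair of uniform $p$-values. Under the first, the pair is $(U,U)$ with $U$ uniform. Under the second, it is $(U,U)$ when $U\le 1/2$, and otherwise consists of two independent uniform draws from $(1/2,1]$. Both laws are positively dependent. The mean of the Simes $p$-value is $1/2$ under the first and $13/24$ under the second.

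Now take two pairs. Let a fair coin assign one law to each, and draw the pairs independently given the coin. The coin is independent of each single $p$-value, so the four $p$-values remain PRDS (see Section 3.1). Yet the two Simes $p$-values have covariance $-\frac14(\frac1{24})^2<0$, so they are not PRDS.

The point is that PRDS conditions on one coordinate at a time. It places no restriction on a latent variable that can be detected only by looking at several coordinates together.

### Our contributions

Ramdas et al. [21, Section 4.2] asked whether Simes $p$-values inherit PRDS. Bogomolov [7] reports that Abba Krieger gave a negative answer in a 2018 lecture, so that fact is his. A failure of PRDS does not by itself imply any loss of FDR control, and for uncalibrated Simes $p$-values there is none. We determine how much positive dependence is lost, and what the loss does to the FDR after calibration.

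1. **Arbitrary copulas.** Simes $p$-values of large disjoint groups of a PRDS vector can approximate every copula. With unrestricted group sizes, calibration therefore requires the full Benjamini–Yekutieli correction.

2. **An exact minimax bound.** Among symmetric combination rules for $d$ $p$-values, the smallest worst-case FDR after calibration is $\min\{d\alpha,1\}$. The Simes and minimum rules attain it.

3. **A sharp Gaussian guarantee.** For one-sided Gaussian tests with nonnegative correlations, the p-filter with calibrated minimum $p$-values has FDR at most $\alpha(1+\log d)$, however many groups there are. The leading term $\log d$ cannot be reduced.

4. **Gaussian Simes $p$-values.** In the same model, calibrating Simes $p$-values can inflate the FDR by a factor of order at least $\sqrt{\log d}$ at small levels. For this case we prove only a lower bound.

## 3. FDR control with calibrated group p-values

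Let $P=(P_1,\dots,P_n)$ be the base $p$-values and $\mathcal H_0\subseteq[n]$ the set of nulls. There are groups $A_1,\dots,A_G\subseteq[n]$, and group $g$ is null if $A_g\subseteq\mathcal H_0$. The *global null* is the case $\mathcal H_0=[n]$. We use the convention $0/0=0$.

### 3.1. Distributional assumptions

Throughout, null base $p$-values are exactly uniform. Monotonicity of sets and functions refers to the coordinatewise order.

**Definition 1 (PRDS).** The vector $P$ is *PRDS* if $t\mapsto\Pr\{P\in D\mid P_i\le t\}$ is nondecreasing for every $i\in\mathcal H_0$ and every nondecreasing Borel set $D$. It is *strongly PRDS* if, for every $i\in\mathcal H_0$, some version of the law of $P$ given $P_i=t$ is stochastically nondecreasing in $t$.

The first form is used in [21]. The second is that of Benjamini and Yekutieli [5], and it implies the first by averaging over $t$. Our PRDS upper bound needs only the first form, while all our examples satisfy the second.

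Strong PRDS is preserved when we join independent vectors, repeat coordinates, or append constant non-null coordinates. It is also preserved by mixing laws that have the same uniform null coordinates. Indeed, the mixture label is then independent of each null $P_i$, so conditioning on $P_i=t$ leaves the mixture weights unchanged.

We will use the following ordinal sums of copulas [19]. Given disjoint intervals in $(0,1]$, draw a uniform variable $U$. If $U$ lies in one of the intervals, draw all coordinates independently and uniformly from that interval. Otherwise set all coordinates equal to $U$. We call this the law *scrambled* on the given intervals. Its marginals are uniform. Given $P_i=t$, the other coordinates either equal $t$ or are independent and uniform on the interval containing $t$. Hence it is strongly PRDS.

In the *positive Gaussian model*, $P_i=\bar\Phi(X_i+\Delta_i)$, where $\bar\Phi=1-\Phi$ is the standard normal tail and $\Delta_i=0$ for nulls. Here $X\sim N(0,\Sigma)$, and $\Sigma$ is a possibly singular correlation matrix with nonnegative entries. This model is strongly PRDS [5]. For two nulls with $\Sigma_{ik}\le\rho<1$, a tail bound for $X_i+X_k$ gives
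$$\Pr\{P_i\le t,\ P_k\le t\}\le\bar\Phi\Big(\sqrt{\tfrac{2}{1+\rho}}\;\bar\Phi^{-1}(t)\Big)=o(t)\qquad(t\to0).\tag{3.1}$$

### 3.2. Specifying the procedures

A *combination rule* is a symmetric, nondecreasing Borel function $T:[0,1]^d\to[-\infty,\infty]$ such that $x\mapsto T(x,\dots,x)$ is strictly increasing on $(0,1)$. Examples are the Simes rule, the minimum, any other order statistic, the arithmetic mean, Fisher's $\prod_ix_i$, and Stouffer's $\sum_i\Phi^{-1}(x_i)$ (set to $-\infty$ if some $x_i=0$).

The *calibrated $p$-value* of a null group $g$ is
$$Q_g=F_g\big(T(P_{A_g})\big),\qquad F_g(t)=\Pr\{T(P_{A_g})\le t\}.$$
It is a valid $p$-value, and it is exactly uniform when $F_g$ is continuous. Continuity always holds for the Simes and minimum rules, since each equals one of finitely many fixed multiples of the $P_i$. For a non-null group, $F_g$ is the fixed distribution function that would apply under its null.

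Give the groups positive prior weights $w_g$ and penalty weights $u_g$, with $\sum_gu_gw_g=G$. We call a procedure *monotone and self-consistent*, following [6], if it returns a set $\widehat{\mathcal S}$ and a number $\hat k\ge0$ such that $\hat k$ is a nonincreasing function of $P$, and
$$\sum_{g\in\widehat{\mathcal S}}u_g\ge\hat k,\qquad Q_g\le f_g(P):=\frac{\alpha w_g\hat k}{G}\quad\text{for all }g\in\widehat{\mathcal S}.$$
Each layer of the p-filter, run without adaptivity or reshaping, has this form whenever all group $p$-values are nondecreasing functions of $P$ [21, Section 5]. BH is the case of unit weights in which $\hat k$ is the largest $k$ such that at least $k$ groups have $Q_g\le\alpha k/G$, and all those groups are rejected.

Let $\mathrm{FDR}_u$ be the expected fraction of the rejected penalty weight that belongs to null groups. The definition above gives
$$\mathrm{FDR}_u\le\frac\alpha G\sum_{g\text{ null}}u_gw_g\,\mathbb E\left[\frac{\mathbf 1\{Q_g\le f_g(P)\}}{f_g(P)}\right].\tag{3.2}$$

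We also use the group-level super-uniformity lemma [21, Lemma 2(b)]. It states that if $P$ is PRDS, $A\subseteq\mathcal H_0$, and $f:[0,1]^n\to[0,\infty)$ is nonincreasing, then
$$\mathbb E\left[\frac{\mathbf 1\{\mathrm{Simes}(P_A)\le f(P)\}}{f(P)}\right]\le1.\tag{3.3}$$

### 3.3. Guarantees and lower bounds

We begin with the dependence among the group $p$-values. Under independence, the question in [21] has a positive answer, as a short consequence of (3.3).

**Proposition 1.** *If the base $p$-values are independent, then the Simes $p$-values of any collection of possibly overlapping groups are PRDS on the null groups.*

Under PRDS, no restriction on the copula remains.

**Proposition 2.** *Let $T$ be the Simes or the minimum rule. Let $U\in[0,1]^G$ be any random vector with uniform marginals, and let $\varepsilon>0$. For some $d$, one can construct jointly with $U$ an all-null, strongly PRDS vector consisting of $G$ disjoint groups of size $d$, such that*
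$$\Pr\Big\{\max_g|Q_g-U_g|>\varepsilon\Big\}\le\varepsilon.$$
*Consequently, for each $G$ and $\alpha\in(0,1)$, the supremum of the FDR of BH over all group sizes and all PRDS global nulls is $\min\{\alpha\sum_{k=1}^G1/k,\ 1\}$.*

Our main theorem bounds the group size and leaves the number of groups free. In it, a *worst-case FDR* is the supremum of the FDR of level-$\alpha$ BH on $Q_1,\dots,Q_G$, over all $G$ and all models of the stated kind with disjoint groups.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$ and an integer $d\ge2$.*

*(a) Suppose that $P$ is PRDS, the possibly overlapping groups have size at most $d$, and $T$ is the Simes or the minimum rule. Then every monotone self-consistent procedure has $\mathrm{FDR}_u\le d\alpha$.*

*(b) For every combination rule, the worst-case FDR over PRDS models with groups of size $d$ is at least $\min\{d\alpha,1\}$. Over global nulls it is at least $1-e^{-d\alpha}$. Both worst cases equal $1$ for Fisher's rule, Stouffer's rule, the arithmetic mean, and the $k$th smallest $p$-value with $k\ge2$.*

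*(c) In the positive Gaussian model, with possibly overlapping groups of size at most $d$ and the minimum rule, every monotone self-consistent procedure has*
$$\mathrm{FDR}_u\le\alpha(1+\log d).$$
*The worst-case FDR over global nulls of this model is at least $1-e^{-\alpha\ell_d}$, where*
$$\ell_d=\log d-2\log(1+\log d)-1.$$

*(d) For the Simes rule, the worst-case FDR over positive Gaussian global nulls with groups of size at most $d$ is at least $1-\exp(-c\alpha\sqrt{\log d})$, where $c>0$ is a universal constant.*

Statements (a) and (b) together give
$$\min_T\ \big(\text{worst-case FDR of }T\text{ under PRDS}\big)=\min\{d\alpha,1\}.$$
By (c), the Gaussian worst case for the minimum is $(1+o(1))\,\alpha\log d$ when $d\to\infty$ and $\alpha\log d\to0$. For fixed $\alpha$, the worst cases in (c) and (d) both tend to $1$ as $d\to\infty$.

**Special cases.** For calibrated Simes $p$-values, the largest nominal level that guarantees FDR at most $\alpha$ under PRDS is $\alpha/d$. The proof of (a) shows that calibration shrinks a Simes $p$-value by at most the factor $d$. So BH at this safe level rejects only groups that uncalibrated Simes $p$-values already reject at level $\alpha$. In this sense, calibration cannot improve the PRDS guarantee of [21].

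Statement (d) shows that Simes $p$-values need not be PRDS even in the positive Gaussian model. If they were, their calibrated versions would be PRDS too, and BH would control the FDR by [5].

Stouffer's rule shows how different the two models are. Under PRDS its worst-case FDR is $1$. In the positive Gaussian model, the group sums are again nonnegatively correlated Gaussians, so BH needs no correction.

## 4. Three lemmas

An exact calibration is correct on average at each fixed threshold, but BH chooses its threshold from the data. The first and third lemmas let us make that choice coincide with a state in which the group $p$-values are too small. The second limits this effect for Gaussian minima.

### 4.1. A hidden-state lemma

**Lemma 1.** *Let $T$ be a combination rule with $d\ge2$ arguments, and let $0<\kappa<d$ and $\delta>0$. There are levels $q_1,\dots,q_K\in(0,\delta)$ and strongly PRDS laws $\mu_1,\dots,\mu_K$ on $[0,1]^d$, with uniform marginals, that have the following property. If $Q$ is $T$ calibrated under $\mu=\frac1K\sum_j\mu_j$, then*
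$$\mu_j\{Q\le q_j\}\ge\kappa q_j\qquad\text{for every }j.$$
*For the four kinds of rule listed in Theorem 3.1(b), every $\kappa>0$ is allowed.*

Thus each state $j$ makes $Q$ anticonservative at its own level $q_j$, although $Q$ is valid when averaged over the states.

### 4.2. A super-uniformity lemma for calibrated Gaussian minima

**Lemma 2.** *In the positive Gaussian model, let $Q$ be the calibrated minimum $p$-value of a null group of size at most $d$. For every nonincreasing $f:[0,1]^n\to[0,\infty)$,*
$$\mathbb E\left[\frac{\mathbf 1\{Q\le f(P)\}}{f(P)}\right]\le1+\log d.$$

### 4.3. A refinement lemma for Gaussian Simes tests

Call a centered Gaussian vector $X$ *regular* if its variances are $1$ and the correlations between distinct coordinates lie in $[0,1)$. Define
$$e_X(t)=\frac1t\Pr\{\mathrm{Simes}(\bar\Phi(X))\le t\},$$
where $\bar\Phi$ acts on each coordinate. The next lemma makes the Simes test very conservative at one small level, while barely changing its size at levels chosen earlier.

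**Lemma 3.** *For each integer $K\ge2$ there is an integer $m\le e^{150K}$ with the following property. For every regular $X$ of dimension $r$, there are regular vectors $X^\gamma$ of dimension $rm$, defined for all small $\gamma>0$, such that*

*(a) $e_{X^\gamma}(t)\to e_X(t)$ as $\gamma\to0$, for each fixed $t\in(0,1)$;*

*(b) $\limsup_{\gamma\to0}e_{X^\gamma}\big(\bar\Phi(1/\gamma)\big)<1/K$.*

## 5. Proof of Theorem 3.1

All the lower bounds use the following consequence of the definition of BH. For $q>0$,
$$\text{if at least }Gq/\alpha\text{ groups have }Q_g\le q,\text{ then BH rejects all of them.}\tag{5.1}$$
Under the global null, the FDR is the probability of making any rejection.

**Theorem statement (a).** Write $S_g=\mathrm{Simes}(P_{A_g})$ for a null group, so that $S_g\le d\min_{i\in A_g}P_i$. For $t\in[0,1]$, the Simes rule has $F_g(t)\ge t/d$ and the minimum has $F_g(t)\ge t$. In both cases $Q_g\ge S_g/d$. By (3.3),
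$$\mathbb E\left[\frac{\mathbf 1\{Q_g\le f_g\}}{f_g}\right]\le d\,\mathbb E\left[\frac{\mathbf 1\{S_g\le df_g\}}{df_g}\right]\le d.$$
Now apply (3.2).

**Theorem statement (b).** Take any $\kappa$ allowed by Lemma 1, and any $0<\kappa'<\min\{\kappa,1/\alpha\}$. Choose $\delta\in(0,\alpha)$ with $\kappa(1-\delta/\alpha)>\kappa'$, and apply the lemma. Let $J$ be uniform on $[K]$, and calibrate every group under $\mu$.

Declare $\lceil G\delta/\alpha\rceil$ groups non-null. Given $J=j$, draw the null groups independently from $\mu_j$. Set every base $p$-value to $0$ in the first
$$m_j=\lceil(1-\alpha\kappa')Gq_j/\alpha\rceil$$
non-null groups, and to $1$ in the remaining non-null groups. This vector is strongly PRDS by Section 3.1. Each null group has law $\mu$, so its calibration is correct.

By monotonicity, the groups of zeros have $Q_g\le q_j$. The groups of ones have $Q_g=1$ and are never rejected. Given $J=j$, the law of large numbers shows that at least $\kappa'q_jG$ null groups have $Q_g\le q_j$, with probability tending to one as $G\to\infty$. On that event, (5.1) yields at least $Gq_j/\alpha$ rejections, of which at most $m_j$ are non-null. The false discovery proportion is therefore at least
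$$1-\frac{\alpha m_j}{Gq_j}\longrightarrow\alpha\kappa'.$$
Taking the supremum over $\kappa'$ and $\kappa$ gives $\min\{d\alpha,1\}$ in general, and $1$ for the listed rules.

For the global null, put $L_j=\lfloor\alpha/q_j\rfloor$ and $G=\prod_jL_j$. Given $J=j$, draw $L_j$ independent vectors from $\mu_j$ and copy each into $G/L_j$ groups. Again the full vector is strongly PRDS and each group has law $\mu$. By (5.1), BH rejects if any of the $L_j$ draws has $Q\le q_j$. This has conditional probability at least
$$1-(1-\kappa q_j)^{L_j}\ge1-e^{-\kappa(\alpha-\delta)}.$$
Let $\delta\to0$ and take the supremum over $\kappa$.

**A construction shared by (c) and (d).** Suppose that a null group in the positive Gaussian model consists of $K$ independent blocks, and let $Q$ be its calibrated $p$-value. Suppose also that, for each $j$, there are a level $0<q_j<\delta<\alpha$ and an event $E_j$ determined by block $j$, such that
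$$E_j\subseteq\{Q\le q_j\},\qquad\Pr(E_j)\ge\theta_jq_j.\tag{5.2}$$

Draw $L_j=\lfloor\alpha/q_j\rfloor$ copies of block $j$, with all copies of all blocks independent. Form $G=\prod_jL_j$ groups, one for each way of choosing one copy of every block. Repeat coordinates so that the groups have disjoint index sets. This is a positive Gaussian global null in which each group has the original law.

If $E_j$ occurs in some copy of block $j$, then the $G/L_j$ groups using that copy have $Q_g\le q_j$, and BH rejects by (5.1). Hence
$$\mathrm{FDR}\ge1-\prod_j(1-\theta_jq_j)^{L_j}\ge1-\exp\Big\{-(\alpha-\delta)\sum_j\theta_j\Big\}.\tag{5.3}$$

**Theorem statement (c).** The upper bound follows from (3.2) and Lemma 2.

For the lower bound, let block $j$ have $d_j$ coordinates with common correlation $\rho_j\in[0,1)$, where $\sum_jd_j=d$. Let $tN_j(t)$ be the probability that its smallest $p$-value is at most $t$. Then $N_j(t)\le d_j$. For fixed $t$, we have $N_j(t)\to1$ as $\rho_j\to1$. For fixed $\rho_j$, inclusion–exclusion and (3.1) give $N_j(t)\to d_j$ as $t\to0$.

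Fix $\varepsilon\in(0,1)$ and $\delta\in(0,\alpha)$, and choose $\rho_1,t_1,\rho_2,t_2,\dots$ in that order. Take $\rho_j$ so close to $1$ that $N_j(t_l)\le1+\varepsilon$ for all $l<j$. Then take $t_j<\delta/d$ so small that $N_j(t_j)\ge(1-\varepsilon)d_j$.

Let $E_j$ be the event that block $j$ contains a $p$-value at most $t_j$. Let $q_j$ be the probability that the whole group does. Then $E_j\subseteq\{Q\le q_j\}$ and $q_j<\delta$. A union bound gives
$$q_j\le(1+\varepsilon)\,t_j\,(d_1+\dots+d_j+K-j).$$
Apply (5.3) and let $\varepsilon,\delta\to0$. The worst-case FDR is at least $1-e^{-\alpha\Theta}$, where
$$\Theta=\sum_{j=1}^K\frac{d_j}{d_1+\dots+d_j+K-j}.\tag{5.4}$$

It remains to choose the block sizes. Put
$$K=\lceil(1+\log d)^2\rceil,\qquad\Lambda=\log(1+d/K)\le\log d,\qquad x_j=\lceil Ke^{j\Lambda/K}\rceil.$$
Then $x_0=K$ and $x_K=K+d$. Take $d_j=x_j-x_{j-1}$, omitting any empty blocks, so that $\Theta\ge\sum_jd_j/x_j$. The numbers $y_j=\log(x_j/x_{j-1})$ sum to $\Lambda$ and lie in $[0,(\Lambda+1)/K]$. Therefore
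$$\Theta\ge\sum_j(1-e^{-y_j})\ge\sum_j\Big(y_j-\frac{y_j^2}2\Big)\ge\Lambda-\frac{\Lambda(\Lambda+1)}{2K}\ge\log\frac dK-\frac12.$$
Since $K\le e^{1/2}(1+\log d)^2$ for $d\ge2$, this is at least $\ell_d$.

**Theorem statement (d).** Suppose that a vector is divided into $r$ blocks of equal size. Let $S$ be its Simes $p$-value, and let $S_1,\dots,S_r$ be those of the blocks. Then
$$\bigcup_i\{S_i\le t/r\}\ \subseteq\ \{S\le t\}\ \subseteq\ \bigcup_i\{S_i\le t/r\}\ \cup\ B_t,\tag{5.5}$$
where $B_t$ is the event that two different blocks contain $p$-values at most $t$. The first inclusion is immediate. For the second, note that outside $B_t$ all the $p$-values witnessing $S\le t$ lie in one block. Applying the first inclusion to blocks of size one and using (3.1), we also get
$$\liminf_{t\to0}e_X(t)\ge1\qquad\text{for every regular }X.\tag{5.6}$$

Fix $K\ge2$ and $\delta\in(0,\alpha)$. Take $m$ from Lemma 3, and put $d'=Km^{K-1}\le e^{150K^2}$. Start with $K$ independent blocks, each a single standard normal variable.

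At stage $j=1,\dots,K$, replace every block except the $j$th by its refinement from Lemma 3. Use one value of $\gamma$ for the stage, keep the blocks independent, and set $t_j=\bar\Phi(1/\gamma)$. By (5.6) and Lemma 3(b), a sufficiently small $\gamma$ ensures that
$$e_{\text{block }j}(t_j)>\frac12,\qquad e_{\text{block }l}(t_j)<\frac1K\quad(l\ne j),\qquad(d'K)^2t_j<\frac\delta K.$$
By Lemma 3(a), it also preserves the finitely many strict inequalities from earlier stages. At the end, each block has $m^{K-1}$ coordinates and the displayed inequalities hold for every $j$.

Let $E_j=\{S_j\le t_j\}$ and $q_j=\Pr\{S\le Kt_j\}$. A union bound gives $q_j\le d'Kt_j<\delta$. By (5.5), $E_j\subseteq\{Q\le q_j\}$. By (5.5) and the independence of the blocks,
$$q_j\le\Pr(E_j)+\frac{K-1}Kt_j+(d'Kt_j)^2\le\Pr(E_j)+t_j\le3\Pr(E_j).$$
Thus (5.2) holds with $\theta_j=1/3$. Letting $\delta\to0$ in (5.3), we find that the worst-case FDR is at least $1-e^{-\alpha K/3}$ whenever $d\ge e^{150K^2}$.

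Take $K=\lfloor\sqrt{(\log d)/150}\rfloor$. If $K\ge2$, the claim follows with $c=1/75$. Otherwise $c\sqrt{\log d}<1$, and a single null group, which has FDR $\alpha$, suffices. ∎

## 6. Proofs of supporting lemmas

### 6.1. Proof of hidden-state Lemma 1

We first find two laws whose rejection probabilities at one threshold differ by a factor of nearly $d$. We then repeat this at $K$ separate thresholds.

**Step 1: one threshold.** Fix $\varepsilon\in(0,1/2)$ and $0<a\le\varepsilon^3$, and let
$$D=\{x:T(x)\le T(a,\dots,a)\}.$$
This set is symmetric and nonincreasing. It contains $[0,a]^d$, and it is disjoint from $(a,1]^d$ because $T$ increases strictly along the diagonal. Define
$$b=\sup\{x\in[0,1]:(x,a/\varepsilon,\dots,a/\varepsilon)\in D\}\le a,$$
with $\sup\emptyset=0$. Symmetry and monotonicity give
$$\begin{aligned}x_{(1)}<b\ \text{ and }\ x_{(d)}\le a/\varepsilon&\ \Longrightarrow\ x\in D,\\ x_{(1)}>b\ \text{ and }\ x_{(2)}\ge a/\varepsilon&\ \Longrightarrow\ x\notin D.\end{aligned}\tag{6.1}$$

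Let $\pi(I)$ be the probability of $D$ under the law scrambled on an interval $I$. Then $\pi(\emptyset)=a$. If $I=(l,r]$ with $l\le a<r$, then
$$\pi(I)=l+(r-l)\Pr\{\xi\in D\},$$
where $\xi$ has independent coordinates that are uniform on $I$.

For the smaller probability, take $I^-=(\max\{b,\varepsilon a\},\,a/\varepsilon^2]$. By (6.1), the event $\xi\in D$ requires one coordinate to be at most $a$ and another to be below $a/\varepsilon$. A given coordinate is at most $a$ with probability at most $a/(r-l)$, and is below $a/\varepsilon$ with probability at most $\varepsilon$. Hence
$$\pi^-:=\pi(I^-)\le b+\varepsilon a+d(d-1)\varepsilon a\le b+d^2\varepsilon a.\tag{6.2}$$

For the larger probability, consider $I=(\varepsilon a,a/\varepsilon]$. If $b>\varepsilon a$, each coordinate of $\xi$ is below $b$ with probability $p=(b-\varepsilon a)/|I|\le\varepsilon$. By (6.1) and inclusion–exclusion,
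$$\pi(I)\ge|I|\Big(dp-\frac{d^2p^2}2\Big)\ge db-d\varepsilon a-\frac{d^2\varepsilon a}2\ge db-d^2\varepsilon a.$$
The final bound holds trivially if $b\le\varepsilon a$. Let $I^+$ be whichever of $I$ and $\emptyset$ gives the larger probability. Then
$$\pi^+:=\pi(I^+)\ge\max\{a,\ db-d^2\varepsilon a\}.$$
Together with (6.2), this gives
$$\pi^-\le\Big(\frac1d+2d^2\varepsilon\Big)\pi^+.\tag{6.3}$$

For the listed rules we have $b\le\varepsilon a$. Fisher's rule has $b=\varepsilon^{d-1}a$. Stouffer's set $D$ is contained in Fisher's, by concavity of $\log\Phi$. The mean and the $k$th smallest value with $k\ge2$ have $b=0$, since $\varepsilon<1/2$. For these rules, (6.2) and $\pi^+\ge a$ give (6.3) without the term $1/d$.

**Step 2: many thresholds.** Apply Step 1 with $a_j=\varepsilon^{3j}$ for $j=1,\dots,K$, obtaining $D_j$, $I_j^\pm$ and $\pi_j^\pm$. Both intervals $I_j^\pm$ lie in the window $(\varepsilon^{3j+1},\varepsilon^{3j-2}]$, and these windows are disjoint. Let $\mu_j$ be the law scrambled on $I_j^+$ and on every $I_l^-$ with $l\ne j$.

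Each window other than the $j$th lies entirely below or entirely above $a_j$. Scrambling within it does not change membership in $D_j$. Thus $\mu_j(D_j)=\pi_j^+$, while $\mu_l(D_j)=\pi_j^-$ for $l\ne j$. By (6.3),
$$q_j:=\mu(D_j)=\frac{\pi_j^++(K-1)\pi_j^-}K\le\Big(\frac1K+\frac1d+2d^2\varepsilon\Big)\mu_j(D_j).$$
The term $1/d$ is again absent for the listed rules.

On $D_j$ we have $Q\le q_j$. Also $0<q_j\le d\varepsilon^3$, since every point of $D_j$ has a coordinate at most $a_j$. Taking $K$ large and $\varepsilon$ small proves the lemma. ∎

### 6.2. Proof of super-uniformity Lemma 2

Call the group $A$. We may discard repeated coordinates from $A$, so its maximum is almost surely attained at a single index. If only one coordinate remains, the claim follows from (3.3), so assume that there are at least two. Put $M=\max_{i\in A}X_i$ and $\bar F(z)=\Pr\{M\ge z\}$. Then $\bar F$ is continuous and $Q=\bar F(M)$.

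We split the expectation according to the maximizing index. Chernozhukov, Chetverikov and Kato [9] use this decomposition, and the monotonicity it yields, to study the density of a Gaussian maximum.

For $i\in A$, the residual $R^i=X-X_i\Sigma_{\cdot i}$ is independent of $X_i$. Index $i$ attains the maximum exactly when
$$X_i\ge v_i:=\max_{k\in A\setminus\{i\}}\frac{R_k^i}{1-\Sigma_{ki}}.$$
Define $N(z)=\sum_{i\in A}\Pr\{v_i\le z\}$. By independence,
$$\bar F(z)=\sum_{i\in A}\Pr\{X_i\ge\max(z,v_i)\}\ge\bar\Phi(z)N(z).$$
Since also $\bar F(z)\ge\bar\Phi(z)$, we obtain
$$\bar F(z)\ge\bar\Phi(z)\max\{1,N(z)\}.\tag{6.4}$$

Fix $i$ and condition on $R^i$. Because $\Sigma$ has nonnegative entries, $f(P)$ is a nondecreasing function $\tilde f(z)$ of $z=X_i$. Hence
$$I=\{z\ge v_i:\bar F(z)\le\tilde f(z)\}$$
is either empty or a half-line with left endpoint $z^*\ge v_i$. In the second case, $\tilde f(z)\ge\tilde f(z')\ge\bar F(z')$ whenever $z>z'>z^*$. Letting $z'\downarrow z^*$ gives $\tilde f(z)\ge\bar F(z^*)$. By (6.4),
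$$\mathbb E\left[\frac{\mathbf 1\{X_i\in I\}}{\tilde f(X_i)}\,\middle|\,R^i\right]\le\frac{\bar\Phi(z^*)}{\bar F(z^*)}\le\frac1{\max\{1,N(v_i)\}}.\tag{6.5}$$
The outer inequality also holds when $I$ is empty.

Now $N$ is the distribution function of a measure of total mass $|A|$, and its quantile function satisfies $N(N^{-1}(x))\ge x$. Taking expectations in (6.5) and summing over $i$ gives
$$\mathbb E\left[\frac{\mathbf 1\{Q\le f(P)\}}{f(P)}\right]\le\int\frac{dN(v)}{\max\{1,N(v)\}}\le\int_0^{|A|}\frac{dx}{\max\{1,x\}}=1+\log|A|.\qquad∎$$

### 6.3. Proof of refinement Lemma 3

Put $s=\lceil4\sqrt K\rceil$ and $m=s\lceil e^{5s^2}\rceil$, so that $m\le e^{6s^2}\le e^{150K}$. Let the list $\sigma_1,\dots,\sigma_m$ contain each of $s+1,\dots,2s$ equally often. With new independent standard normal variables $W_{il}$, define
$$X_{il}^\gamma=\sqrt{1-\gamma^2\sigma_l^2}\,X_i+\gamma\sigma_lW_{il},\qquad i\in[r],\ l\in[m].$$
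This vector is regular for $0<\gamma<1/(2s)$.

**Statement (a).** As $\gamma\to0$, the vector $X^\gamma$ converges almost surely to $X$ with each coordinate repeated $m$ times. The Simes function is continuous, and it is unchanged by repeating all its arguments equally often. The limiting Simes $p$-value has no atoms, so (a) follows.

**Statement (b), step 1: a tail limit.** Let $t=\bar\Phi(1/\gamma)$ and $\tau=t/r$. Divide $X^\gamma$ into $r$ identically distributed blocks according to the index $i$. Correlations between different blocks are bounded away from $1$, uniformly in $\gamma$. By (5.5) and (3.1),
$$e_{X^\gamma}(t)\le\Pr\{S_1\le\tau\}/\tau+o(1).$$

We compute the limit of the right side, which has the scaling of Hüsler and Reiss [14]. Write $W_l=W_{1l}$ and $U=\bar\Phi(X_1)$. The $l$th $p$-value in the first block is at most $x$ exactly when
$$U\le\psi_l(x):=\bar\Phi\left(\frac{\bar\Phi^{-1}(x)-\gamma\sigma_lW_l}{\sqrt{1-\gamma^2\sigma_l^2}}\right).$$
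Since $U$ is uniform and independent of $W$,
$$\Pr\{S_1\le\tau\mid W\}=\max_{k\in[m]}\big\{k\text{th largest of }\psi_1(k\tau/m),\dots,\psi_m(k\tau/m)\big\}.$$

For $x=k\tau/m$, the number $z=\bar\Phi^{-1}(x)$ satisfies $\gamma z\to1$. The square of the argument of $\bar\Phi$ in $\psi_l(x)$ is therefore $z^2-2\sigma_lW_l+\sigma_l^2+o(1)$. By Mills' ratio,
$$\psi_l(x)/x\longrightarrow V_l:=\exp(\sigma_lW_l-\sigma_l^2/2)\quad\text{almost surely}.$$
Both sides are nonnegative with mean $1$, so Scheffé's lemma gives convergence in $L^1$. Order statistics and maxima are Lipschitz functions. Hence
$$\frac{\Pr\{S_1\le\tau\}}\tau\longrightarrow\mathbb E\Big[\sup_{x>0}x\widehat H(x)\Big],\qquad\widehat H(x)=\frac1m\sum_l\mathbf 1\{V_l\ge x\}.$$

**Statement (b), step 2: bounding the limit.** Let $H=\mathbb E\widehat H$, and let $\phi$ be the standard normal density. For $x=e^y\ge1$, the bound $\bar\Phi(z)\le\phi(z)/z$ gives
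$$xH(x)=\frac1s\sum_{\sigma=s+1}^{2s}e^y\,\bar\Phi\Big(\frac y\sigma+\frac\sigma2\Big)\le\frac2{s^2}\sum_{\sigma=s+1}^{2s}\phi\Big(\frac y\sigma-\frac\sigma2\Big)\le\frac6{s^2}.$$
For the last step, the arguments of $\phi$ are at least $1/2$ apart, so the sum is at most $2\phi(0)+2<3$. For $x<1$, Markov's inequality and $\mathbb E\sqrt{V_l}=e^{-\sigma_l^2/8}$ give $xH(x)\le e^{-s^2/8}\le6/s^2$.

Rounding $x$ down to a power of two, we obtain
$$\sup_xx\widehat H(x)\le\frac{12}{s^2}+2\Big(\sum_{i\in\mathbb Z}4^i\big(\widehat H(2^i)-H(2^i)\big)^2\Big)^{1/2}.$$
The $V_l$ are independent, so $\operatorname{Var}\widehat H(x)\le H(x)/m$. Moreover, $\sum_i4^i\mathbf 1\{V_l\ge2^i\}\le\frac43V_l^2$ and $\mathbb EV_l^2\le e^{4s^2}$. Jensen's inequality now gives
$$\mathbb E\Big[\sup_xx\widehat H(x)\Big]\le\frac{12}{s^2}+2\sqrt{\frac{4e^{4s^2}}{3m}}\le\frac{12}{s^2}+\frac4{\sqrt3}e^{-s^2/2}\le\frac{14}{s^2}<\frac1K.\qquad∎$$

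## 7. Proofs of propositions about group p-values

### 7.1. Proof of "independence" Proposition 1

Let $S$ be the Simes $p$-value of a null group. It is exactly uniform under independence [22]. A nondecreasing event for the vector of group Simes $p$-values has the form $\{P\in D\}$ with $D$ nondecreasing.

For $0<s<t\le1$, let $f=s$ on $D$ and $f=t$ elsewhere. This function is nonincreasing, and (3.3) becomes
$$\Pr\{P\in D\mid S\le s\}+\Pr\{P\notin D\mid S\le t\}\le1.$$
This is the required monotonicity. ∎

### 7.2. Proof of "arbitrary copula" Proposition 2

Fix an integer $K$ and $\eta\in(0,1)$. We first construct strongly PRDS laws $\nu_1,\dots,\nu_K$ with uniform marginals, and numbers $t_0<\dots<t_K$, such that
$$\nu_j\{t_{j-1}<T\le t_j\}\ge1-\eta.\tag{7.1}$$
The laws may have different dimensions $d_j$. Repeating coordinates then gives them a common dimension $d=\prod_jd_j$ without changing $T$.

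For the minimum, work downward from $t_K=1$. Given $t_j>0$, let $\nu_j$ have so many independent coordinates that $\nu_j\{T\le t_j\}>1-\eta$. Since $T>0$ almost surely, a sufficiently small $t_{j-1}>0$ gives (7.1).

For the Simes rule, work upward from $t_0=0$. Let $\nu_j$ be scrambled on $(\eta/2,1]$. With probability $1-\eta/2$, its coordinates are independent uniform draws from that interval. On this event, let $\zeta$ be the uniform distance between their empirical and true distribution functions. The true one lies below the identity, so $k/d_j\le P_{(k)}+\zeta$ for every $k$. Since $P_{(k)}>\eta/2$,
$$\mathrm{Simes}(P)\ge\frac1{1+2\zeta/\eta}.$$
By the Glivenko–Cantelli theorem, the right side tends to $1$ in probability as $d_j\to\infty$. Given $t_{j-1}<1$, we can therefore choose $d_j$ with $\nu_j\{T>t_{j-1}\}>1-\eta$. Since $T<1$ almost surely, some $t_j<1$ gives (7.1).

Now put $J_g=\lceil KU_g\rceil$. Given $U$, draw the groups independently, with group $g$ from $\nu_{J_g}$. The full vector is a finite mixture of strongly PRDS laws with uniform marginals, so it is strongly PRDS.

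Each $J_g$ is uniform on $[K]$, so (7.1) implies $|F_g(t_j)-j/K|\le\eta$ for all $j$. With probability at least $1-G\eta$, every group satisfies $t_{J_g-1}<T(P_{A_g})\le t_{J_g}$. On that event,
$$\max_g|Q_g-U_g|\le1/K+\eta.$$
Taking $K$ large and $\eta$ small proves the first claim.

For the second claim, we use Hommel's theorem [13] (see also [12]). Over all vectors $U\in[0,1]^G$ with uniform marginals, the supremum of the probability that $U_{(k)}\le\alpha k/G$ for some $k$ is $\min\{\alpha\sum_{k=1}^G1/k,1\}$. This gives the upper bound, since each $Q_g$ is uniform. The boundary of this rejection event lies in the hyperplanes $\{x_g=\alpha k/G\}$, which have probability zero under any such $U$. The first claim therefore lets us approach the rejection probability of every $U$. ∎

## 8. Discussion and extensions

Earlier guarantees for dependent group $p$-values restrict either the rule or the dependence. Benjamini and Heller [3] and Bogomolov [7] give sufficient conditions for the Simes, Bonferroni, Fisher and Stouffer combinations, the last two with independence within groups. Katsevich and Sabatti [15] allow general group $p$-values at a constant-factor cost when the groups are independent. Theorem 3.1(b) shows that such restrictions cannot be replaced by PRDS together with exact calibration of each group. Conditional calibration [11] is a different operation, since it uses the joint law across hypotheses.

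There are several other lower bounds for BH. Accumulating error over many thresholds goes back to Hommel [13] and to Guo and Rao [12]. Steering the threshold with non-null $p$-values equal to $0$ or $1$ appears in Su [23]. Barber and Samworth [2] obtain a logarithmic inflation for PRDS compound $p$-values, which need not be individually valid. Li and Zhang [17] find sharp bounds under conditional independence. Dobriban [10], Lei [16], and Lyu and Wang [18] exhibit failures under Gaussian dependence, using two-sided tests or negative correlations. In our examples, the base $p$-values are strongly PRDS and every group $p$-value is valid. BH controls the FDR on both the base $p$-values and the uncalibrated Simes $p$-values.

The Gaussian guarantee has a useful refinement: for BH, the group size can be replaced by an effective number of tests. In the notation of Section 6.2, put $q=\alpha/G$, choose $z_q$ with $\bar F(z_q)=q$, and set $d^{\rm eff}=q/\bar\Phi(z_q)\in[1,d]$. For BH, inequality (3.2) remains true with $f=q\max\{1,\hat k\}\ge q$. By (6.5), the terms with $v_i\le z_q$ contribute at most $\int_0^{N(z_q)}dx/\max\{1,x\}$. The other terms contribute at most
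$$\frac1q\sum_i\Pr\{X_i\ge v_i>z_q\}=1-\frac{N(z_q)}{d^{\rm eff}}\le\int_{N(z_q)}^{d^{\rm eff}}\frac{dx}{\max\{1,x\}}.$$
Hence, in the positive Gaussian model, BH on calibrated minimum $p$-values satisfies
$$\mathrm{FDR}\le\frac\alpha G\sum_{g\text{ null}}\big(1+\log d_g^{\rm eff}\big).$$
Each $d_g^{\rm eff}$ is determined by the distribution already used for calibration.

Some inflation occurs even for small Gaussian groups. Block sizes $(1,2)$ in (5.4) give $\Theta=7/6$. So for calibrated minima of groups of three, the worst-case FDR at $\alpha=0.05$ exceeds $0.056$. However, our constructions use very many groups, and the Gaussian ones use correlations close to one. They limit the guarantees that can be proved, and are not estimates of the error in a typical study. Our Gaussian results also do not cover two-sided tests.

We have not determined the order of the Gaussian inflation for calibrated Simes $p$-values, or the exact PRDS worst case for the Simes and minimum rules under the global null at a fixed level.

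## References

[1] R. F. Barber and A. Ramdas. The p-filter: multilayer false discovery rate control for grouped hypotheses. *J. R. Stat. Soc. B* 79 (2017), 1247–1268.

[2] R. F. Barber and R. J. Samworth. False discovery rate control with compound p-values. arXiv:2507.21465.

[3] Y. Benjamini and R. Heller. Screening for partial conjunction hypotheses. *Biometrics* 64 (2008), 1215–1222.

[4] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57 (1995), 289–300.

[5] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29 (2001), 1165–1188.

[6] G. Blanchard and É. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2 (2008), 963–992.

[7] M. Bogomolov. Testing partial conjunction hypotheses under dependency, with applications to meta-analysis. *Electron. J. Stat.* 17 (2023), 102–155. arXiv:2105.09032.

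[8] M. B. Brown. A method for combining non-independent, one-sided tests of significance. *Biometrics* 31 (1975), 987–992.

[9] V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162 (2015), 47–70.

[10] E. Dobriban. The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

[11] W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50 (2022), 3091–3118.

[12] W. Guo and M. B. Rao. On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138 (2008), 3176–3188.

[13] G. Hommel. Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* 25 (1983), 423–430.

[14] J. Hüsler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7 (1989), 283–286.

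[15] E. Katsevich and C. Sabatti. Multilayer knockoff filter: controlled variable selection at multiple resolutions. *Ann. Appl. Stat.* 13 (2019), 1–33.

[16] L. Lei. How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

[17] Z. Li and Z. Zhang. Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence. arXiv:2612.48850.

[18] C. Lyu and R. Wang. On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

[19] R. B. Nelsen. *An Introduction to Copulas*, 2nd ed. Springer, 2006.

[20] H. Ongen, A. Buil, A. A. Brown, E. T. Dermitzakis and O. Delaneau. Fast and efficient QTL mapper for thousands of molecular phenotypes. *Bioinformatics* 32 (2016), 1479–1485.

[21] A. Ramdas, R. F. Barber, M. J. Wainwright and M. I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. *Ann. Statist.* 47 (2019), 2790–2821. arXiv:1703.06222.

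[22] R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73 (1986), 751–754.

[23] W. J. Su. The FDR-linking theorem. arXiv:1812.08965.

[24] P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.
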